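# Limit Theory for Robust Random Cut Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Anomaly detection aims to learn, from unlabeled samples, a score that is large where the data distribution is thin. We study the *robust random cut forest* (RRCF), a standard streaming detector whose score is the *collusive displacement*. To our knowledge, it has not been known what this score converges to or whether it is consistent. We answer both questions in every dimension. For trees with $n$ samples, the mean score is of order $n$ exactly at the points outside the support, whatever the distribution $P$. At a regular point $x$ inside the support, it equals

$$b_n+\sqrt{\frac{\pi}{8\log n}}\,\big(\Psi_P(x)+o(1)\big),$$

where $b_n\sim\sqrt{2\pi\log n}$ is universal and $\Psi_P$ is an explicit nonlocal functional of the density. Hence RRCF detects the support consistently, but does not rank consistently by density. It misranks the standard Gaussian in every dimension $d\ge2$, and for some log-concave densities its limiting ranking is exactly reversed. We also show that a cluster of anomalies is masked to first order once its proportion is much larger than $(\log n)^{-1/2}$, and that this threshold is sharp. Finally, adding auxiliary samples in one extra coordinate makes the unchanged algorithm consistent.

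## 1. Introduction

Random partition trees are among the most widely used anomaly detectors, because they need no labels and are cheap to train. The isolation forest (Liu et al., 2008) scores a point by its depth. The robust random cut forest (Guha et al., 2016) changes the cutting rule so that trees can be updated exactly on a stream. It also changes the score, so that anomalies cannot hide by arriving in groups. A point is anomalous if some node containing it is much smaller than its sibling.

Statistical theory offers two targets for such a score. The first is the support of the data distribution, which separates known inputs from unknown ones (Devroye and Wise, 1980). The second is the family of density level sets, or equivalently the ranking of points by density (Steinwart et al., 2005). The guarantees of Guha et al. concern the distribution of the trees on a fixed dataset, and they do not say whether the score reaches either target.

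The difficulty is that the score is a maximum along a path. We will see that it is the largest of about $2\log n$ heavy-tailed ratios, almost all of which carry no information about the distribution. The leading term is therefore the same at all regular points, and the ranking is decided by a correction of relative order $1/\log n$.

To find this correction, we transfer the tree to a cell process that does not depend on the data. On this process we couple the true distribution with a uniform reference. The uninformative cuts then cancel, and the remaining ones contribute through the constants in their tails.

Our contributions are as follows.

- We identify the limit of the score outside the support for every distribution. Inside the support, we find the first term that depends on the distribution (Theorems 1–3).
- We settle consistency: it holds for the support and fails for the density ranking (Theorems 1 and 4). We also find the sharp threshold for masking (Theorem 5).
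- We give a preprocessing step after which RRCF estimates the reciprocal density at the usual nonparametric rate (Theorem 6).

## 2. Related Works

**Anomaly Detection Theory.** Consistency for level sets is known for several kernel methods (Steinwart et al., 2005; Vert and Vert, 2006). For the isolation forest, Morales et al. (2020) study convergence in the number of trees, and Zheng et al. (2025) analyze the exact one-dimensional depth function. Jain et al. (2026) study mean depths and score fluctuations. The closest work to ours is Pelletier (2024), who shows that in large samples the isolation forest acts as a support detector and is subject to masking. These results concern depth, which is a sum along the path, and do not apply to collusive displacement.

**Random Cut Algorithms.** Guha et al. (2016) prove that insertion and deletion preserve the law of a random cut tree. Bartos et al. (2019) give an open-source implementation, and Guha (2026) relates these forests to games and diffusions. The cutting rule is that of the Mondrian process (Roy and Teh, 2008) restricted to the data (Lakshminarayanan et al., 2014), a connection also used by Dickens et al. (2020). Our cell process is the Mondrian cell of a point, whose law is given by Mourtada et al. (2020). We also use Kingman's (1978) paintbox construction, and our reference chain is a Bernoulli sieve (Gnedin, 2004).

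## 3. Theoretical Analysis of RRCF

This section gives the definitions and the main results. The proofs are in Appendices A–F.

### 3.1. Problem Setting and Concepts

**Definition 1 (Random Cut Tree).** Let $A$ be a finite multiset in $\mathbb R^d$. If its points all coincide, the tree is a leaf. Otherwise, choose a coordinate with probability proportional to the range of $A$ in that coordinate. Split $A$ at a uniform point of this range, and recurse independently on the two parts.

**Definition 2 (Collusive Displacement).** Let $Z$ consist of $n$ i.i.d. samples from $P$, and grow a random cut tree on $Z\cup\{x\}$. Let $n+1=\nu_0>\nu_1>\dots>\nu_K$ be the sizes of the nodes containing $x$. Set

$$T_n(x):=\max_{1\le k\le K}\frac{\nu_{k-1}-\nu_k}{\nu_k},\qquad S_n(x):=\mathbb E\,T_n(x),$$

with $T_n(x)=0$ if $K=0$.

A *forest* has $M$ trees. Each uses an independent, uniformly chosen $n$-subset of $N$ i.i.d. training samples. The score $\widehat S(x)$ is the average of $T_n(x)$ over the trees. Each query is inserted with fresh randomness, scored and removed.

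**Remark 1.** In Definition 2, the colluding sets are the subtrees containing $x$. This is the form in which the score is computed (Bartos et al., 2019). The defining formula of Guha et al. allows arbitrary colluding sets, and we do not treat that form.

**Problem 1.** Determine the behavior of $S_n(x)$ as $n\to\infty$. Does RRCF recover $\operatorname{supp}P$? If $P$ has a density $f$, does RRCF recover the ranking by $f$?

**Definition 3 (Ranking Risk).** Let $X,X'$ be fresh independent samples from $P$, and assume that $f(X)$ is not almost surely constant. The ranking risk is

$$\mathcal R(\widehat S):=\mathbb P\big(\widehat S(X)\le\widehat S(X')\ \big|\ f(X)<f(X')\big).$$

A score is *ranking-consistent* if this risk tends to $0$. Random guessing has risk $1/2$.

### 3.2. Transfer to a Data-Free Cell Process

**Definition 4 (Cell Process).** For each of the $2d$ directions $\pm e_j$, take an independent unit-rate Poisson process of (distance, time) pairs on $(0,\infty)^2$. Let $L_j^\pm(s)$ be the least distance among the pairs with time at most $s$, and set

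$$C_s:=\prod_{j=1}^d\big(x_j-L_j^-(s),\ x_j+L_j^+(s)\big).$$

A *cut* is a time at which $C_s$ changes.

The distinct values of $1+\#(Z\cap C_s)$ have the law of $(\nu_k)$ (Lemma 1). If $x\notin\operatorname{supp}P$, let $\tau$ be the first time at which $P(C_s)=0$, and set $D_P(x):=\mathbb E\,P(C_{\tau-})$. On the support, set $D_P(x):=0$.

**Theorem 1 (Universal Support Detection).** *Let $P$ be any distribution on $\mathbb R^d$.*

*(a) For every $x$, $S_n(x)/n\to D_P(x)$. Moreover, $D_P(x)>0$ if and only if $x\notin\operatorname{supp}P$.*

*(b) Let $\widehat\mu$ be the mean of $\widehat S$ over $k$ held-out samples from $P$, and flag a query if its score exceeds $\sqrt{n\widehat\mu}$. Let $n,k\to\infty$, with any $M\ge1$ and $N\ge n$. Then a fresh sample from $P$ is flagged with probability tending to $0$, and each $x\notin\operatorname{supp}P$ is flagged with probability tending to $1$.*

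### 3.3. Construction of the Limit Functional

To compare points inside the support, we need some smoothness.

**Assumption 1 (Regular Point).** The distribution $P$ has a bounded density $f$, and:

1. every subset of the coordinates has a bounded marginal density;
2. $f(x)>0$, and $|f(z)-f(x)|\le C|z-x|^\alpha$ for all $z$, for some $C$ and $\alpha\in(0,1]$;
3. for each $j$, $f$ is continuous at almost every point of the hyperplane $\{z:z_j=x_j\}$.

We then call $x$ *regular for $P$*.

**Remark 2.** Condition 1 holds whenever $f(z)\le C(1+|z|)^{-d}$. If, in addition, $f$ is locally Hölder on an open set with null complement, then $P$-almost every point is regular, by Fubini's theorem. This covers Gaussian mixtures, Student distributions and uniform distributions on convex bodies.

**Definition 5 (Reference Score).** Run a Markov chain from $\nu_0=n+1$ until it reaches $1$, moving from $j$ to $i\in\{1,\dots,j-1\}$ with probability $2i/(j(j-1))$. Set

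$$b_n:=\mathbb E\max_k\frac{\nu_{k-1}-\nu_k}{\nu_k}.$$

For an axis-parallel box $B$, write $w_j$ for its side lengths, $|B|$ for its volume, and $\lambda(B):=\sum_jw_j$. Let $\mathcal B(x)$ be the set of boxes with $x$ in the relative interior of a face. It consists of $2d$ families. Each family is parametrized by the distances from $x$ to the other $2d-1$ faces, and $dB$ denotes Lebesgue measure in these parameters. For $B\in\mathcal B(x)$, set

$$\rho(B):=\frac{P(B)}{\int_{\text{face of }B\text{ containing }x}f}.$$

When $d=1$, the denominator is $f(x)$.

**Definition 6 (Limit Functional).** Let $H_{2d}:=\sum_{i\le2d}1/i$ and

$$I(\varepsilon):=\frac{(2d)!}{2}\int_{B\in\mathcal B(x),\ \lambda(B)>\varepsilon}\frac{\rho(B)^2}{\lambda(B)^{2d+1}}\,dB .$$

Then

$$\Psi_P(x):=2\log f(x)-2d(H_{2d}-1)+\lim_{\varepsilon\to0}\big(I(\varepsilon)+2d\log\varepsilon\big).$$

**Proposition 1.** *At every regular point, the limit in Definition 6 exists and is finite. When $d=1$, with $[x,z]$ denoting the interval between $x$ and $z$,*

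$$\Psi_P(x)=2\log f(x)-1+\lim_{\varepsilon\to0}\Big(\frac1{f(x)^2}\int_{|z-x|>\varepsilon}\frac{P([x,z])^2}{|z-x|^3}\,dz+2\log\varepsilon\Big).\tag{1}$$

*If $P=P_1\times\dots\times P_d$, then $\Psi_P(x)=\sum_j\Psi_{P_j}(x_j)$.*

The integral is large when much mass lies next to a thin face through $x$, as one expects of an anomaly score. The term $2\log f(x)$ acts in the opposite direction. A denser point has a longer path, and so more chances of a large ratio.

### 3.4. Main Theoretical Results

**Theorem 2 (Expansion of the Score).** *We have $b_n\sim\sqrt{2\pi\log n}$. If $x$ is regular for $P$, then*

$$S_n(x)=b_n+\sqrt{\frac{\pi}{8\log n}}\,\big(\Psi_P(x)+o(1)\big).$$

A polylogarithmic number of trees resolves the second term.

**Theorem 3 (Finite Forests).** *If $x$ is regular for $P$, $n\to\infty$ and $\min\{M,\lfloor N/n\rfloor\}\ge\log^4n$, then*

$$\sqrt{\frac{8\log n}{\pi}}\,\big(\widehat S(x)-b_n\big)\to\Psi_P(x)\quad\text{in probability}.$$

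Thus RRCF ranks regular points by $\Psi_P$. For the uniform distribution on $[0,1]^d$, Proposition 1 gives $\Psi_P(x)=\sum_j\log(x_j(1-x_j))$. The center of the cube is then eventually scored as more anomalous than any other fixed interior point.

**Theorem 4 (Inconsistency).** *Let the forest grow as in Theorem 3.*

*(a) For the standard Gaussian in any dimension $d\ge2$, $\liminf\mathcal R(\widehat S)>0$.*

*(b) For every $d\ge1$ and $\delta>0$, some smooth log-concave density on $[-1,1]^d$ has $\liminf\mathcal R(\widehat S)\ge1-\delta$.*

*(c) For $d=1$ and $f(x)\propto1-\theta x^2$ on $[-1,1]$, with $\theta>0$ small enough, $\mathcal R(\widehat S)\to1$.*

The next theorem determines how much collusion the score withstands.

**Theorem 5 (Masking Threshold).** *Draw the samples from $(1-\varepsilon_n)P+\varepsilon_nQ$, where $\varepsilon_n\le1/2$, and let $x\notin\operatorname{supp}P$. For all $P$, $Q$ and $n$,*

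$$S_n(x)\ge(1-\varepsilon_n)\,D_P(x)\,\frac{n}{1+n\varepsilon_n}.\tag{2}$$

*Suppose also that $x$ is regular for $Q$, and that $y\notin\operatorname{supp}Q$ is regular for $P$. Then*

$$\frac{S_n(x)}{S_n(y)}\to\begin{cases}\infty&\text{if }\varepsilon_n\sqrt{\log n}\to0,\\[2pt] 1&\text{if }\varepsilon_n\sqrt{\log n}\to\infty.\end{cases}$$

## 4. A Theory-Guided Correction of RRCF

By Theorem 5, one very unbalanced cut can dominate the score. We now arrange for such a cut to occur at a small scale, where it measures a density ratio. Fix $\alpha\in(0,1)$, and suppose that $n$ training samples are given.

**Step 1 (Generate Auxiliary Samples).** Draw $n'=\lceil n^{3/2}\rceil$ samples from the standard Gaussian density $g$ on $\mathbb R^d$.

**Step 2 (Lift).** Append one coordinate. It equals $0$ for training samples and queries, and $h=n^{-1/(2\alpha+d)}$ for auxiliary samples.

**Step 3 (Score).** Grow any number of random cut trees, each on all $n+n'$ lifted points. Let $\widehat S^{\uparrow}(x)$ be the score of $(x,0)$.

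**Step 4 (Normalize).** Output $\widehat r(x):=n\,\widehat S^{\uparrow}(x)/(n'g(x))$.

**Theorem 6.** *If $x$ is regular for $P$ with exponent $\alpha$, then*

$$\mathbb E\Big|\widehat r(x)-\frac1{f(x)}\Big|=O\big(n^{-\alpha/(2\alpha+d)}\big).$$

*If $P$-almost every point is regular with this exponent, then $\mathcal R(\widehat r)\to0$.*

The dominant cut computes a ratio of counts in a Mondrian cell, so the rate is the familiar one for such cells (Mourtada et al., 2020). The point of Theorem 6 is that neither the cutting rule nor the score has to change.

## 5. Discussion

**Relation with Extreme Value Theory.** The ratios at small scales have tail $t^{-2}$. Their maximum is therefore of Fréchet type with index $2$, which explains the order $\sqrt{\log n}$. The functional $\Psi_P(x)$ is the amount by which the total tail constant along the path exceeds that of the reference chain.

**Scope of the Results.** Theorem 2 is pointwise, and its correction term decays only logarithmically. We do not claim that the limiting ranking is already visible at common tree sizes such as $n=256$.

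**Remaining Problems.**

1. For which densities is $\Psi_P$ a decreasing function of $f$?
2. What is the score when $x$ approaches the boundary of the support as $n$ grows?
3. What replaces Theorem 2 for distributions on manifolds?

## 6. Conclusion and Future Work

We have determined what collusive displacement estimates. Its first-order behavior recovers the support of any distribution. Its second-order behavior ranks regular points by an explicit functional, which can disagree with the density and even reverse it. Auxiliary samples remove this defect. Natural next steps are bounds that are uniform in the query, and trees with oblique cuts.

## References

- Bartos, M. D., Mullapudi, A., and Troutman, S. C. rrcf: Implementation of the robust random cut forest algorithm for anomaly detection on streams. *Journal of Open Source Software*, 2019.
- Devroye, L. and Wise, G. L. Detection of abnormal behavior via nonparametric estimation of the support. *SIAM Journal on Applied Mathematics*, 1980.
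- Dickens, C., Meissner, E., Moreno, P. G., and Diethe, T. Interpretable anomaly detection with Mondrian Pólya forests on data streams. arXiv preprint, 2020.
- Gnedin, A. The Bernoulli sieve. *Bernoulli*, 2004.
- Guha, S. Random cut forests, games and diffusion over approximately nested anisotropic local geometry. arXiv:2611.19548, 2026.
- Guha, S., Mishra, N., Roy, G., and Schrijvers, O. Robust random cut forest based anomaly detection on streams. *ICML*, 2016.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
- Jain, S., Seth, A., and Tomar, Y. Corrected mean depths and pairwise score fluctuations in isolation trees. arXiv:2611.41656, 2026.
- Kingman, J. F. C. The representation of partition structures. *Journal of the London Mathematical Society*, 1978.
- Lakshminarayanan, B., Roy, D. M., and Teh, Y. W. Mondrian forests: Efficient online random forests. *NeurIPS*, 2014.
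- Liu, F. T., Ting, K. M., and Zhou, Z.-H. Isolation forest. *ICDM*, 2008.
- Morales, F. A., Ramírez, J. M., and Ramos, E. A. A mathematical assessment of the isolation random forest method for anomaly detection in big data. arXiv:2004.04512, 2020.
- Mourtada, J., Gaïffas, S., and Scornet, E. Minimax optimal rates for Mondrian trees and forests. *Annals of Statistics*, 2020.
- Pelletier, B. On the statistical properties of the isolation forest anomaly detection method. *Electronic Journal of Statistics*, 18(2):4322–4381, 2024.
- Roy, D. M. and Teh, Y. W. The Mondrian process. *NeurIPS*, 2008.
- Steinwart, I., Hush, D., and Scovel, C. A classification framework for anomaly detection. *JMLR*, 2005.
- Vert, R. and Vert, J.-P. Consistency and convergence rates of one-class SVMs and related algorithms. *JMLR*, 2006.
- von Bahr, B. and Esseen, C.-G. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 1965.
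- Zheng, Q.-C., Zhang, S.-Q., Lyu, S.-H., Jiang, Y., and Zhou, Z.-H. Theoretical investigation on inductive bias of isolation forest. arXiv:2505.12825, 2025.

---

# Appendix

- Appendix A fixes notation and proves the basic lemmas.
- Appendix B proves Theorem 1.
- Appendix C proves Proposition 1 and identifies $\Psi_P$ as a tail constant.
- Appendix D proves Theorem 2.
- Appendix E proves Theorems 3, 4 and 5.
- Appendix F proves Theorem 6.

## Appendix A: Notations and Basic Lemmas

Write $\ell:=\log n$. The constants $c,C$ may depend on the distributions, on $x$ and on $d$, and may change from line to line. Any further dependence is shown by a subscript.

Set $\nu(s):=1+\#(Z\cap C_s)$. At a cut $s$, the *volume ratio* is $v(s):=|C_{s-}|/|C_s|$. Let $V$ be a variable, independent of everything else, with $\mathbb P(V>t)=t^{-2}$ for $t\ge1$. Let $\xi_1,\dots,\xi_n$ be i.i.d. uniform on $[0,1]$ and independent of the cell process, and set

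$$F(u):=1+\#\{i:\xi_i\le u\}.$$

**Lemma 1.** *The distinct values of $\nu(s)$ have the law of $(\nu_k)$. Given the cell process, $(\nu(s))_{s>0}$ has the law of $(F(P(C_s)))_{s>0}$.*

*Proof.* Fix $Z$, and view each Poisson pair as a hyperplane with an arrival time. For small $s$, $C_s$ contains $Z$. Given the current multiset $\{x\}\cup(Z\cap C_s)$, hyperplanes outside its coordinate ranges do not change it. The next hyperplane inside a range has its coordinate chosen in proportion to the range, and its position uniform. The side containing $x$ is kept. This is one step of Definition 1, and the strong Markov property gives the first claim. The second claim holds because the cells are nested. ∎

**Lemma 2.** *(a) The $L_j^\pm(s)$ are independent exponentials of rate $s$. In particular, $C_s-x$ has the law of $(C_1-x)/s$, and the sides of $C_1$ are i.i.d. $\mathrm{Gamma}(2)$.*

*(b) The cuts form a Poisson process of intensity $2d\,ds/s$.*

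*(c) After any fixed time $a>0$, the volume ratios are i.i.d. copies of $V$, independent of the side lengths of $C_a$. If $w(s)$ is the vector of side lengths, then for measurable $\phi\ge0$,*

$$\mathbb E\sum_{\text{cuts }s}\phi\big(s,w(s-),v(s)\big)=\int_0^\infty\mathbb E\big[\lambda(C_s)\,\phi(s,w(s),V)\big]\,ds.\tag{3}$$

*Proof.* Part (a) follows from Definition 4.

For (b), the pairs that move a given face are the coordinatewise minimal points of its Poisson process. Each distance is the previous one times an independent uniform variable. Hence the logarithms of the distances form a unit-rate Poisson process on $\mathbb R$. Exchanging the two axes gives the same statement for the times.

For (c), the relative position of $x$ in $C_a$ is uniform on $[0,1]^d$ and independent of $w(a)$, by (a). Coordinate $j$ is cut at rate $w_j$, which does not involve the position. Suppose that the relative position $\theta$ and the relative cut point $u$ are independent uniforms. On $\{\theta<u\}$, the kept fraction and the new position are $(z,\theta')=(u,\theta/u)$, with density $z$ on the unit square. The event $\{\theta>u\}$ contributes the same density. So $z$ has density $2z$, and $\theta'$ is uniform and independent of $z$. Since $v=1/z$, induction over the cuts proves the first claim. The compensation formula, with $a\downarrow0$, gives (3). ∎

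We use two facts about $F$. For $0<u\le u'\le1$, $0<u_0\le1$ and $0<\delta\le1$,

$$\mathbb E\Big(\frac{F(u')}{F(u)}\Big)^2\le2\Big(\frac{u'}u\Big)^2,\qquad\mathbb P\Big(\sup_{u_0\le u\le1}\Big|\frac{F(u)}{nu}-1\Big|>\delta\Big)\le\frac4{nu_0\delta^2}.\tag{4}$$

For the first, condition on $F(u')=k$. Then $F(u)=1+B$, where $B\sim\mathrm{Bin}(k-1,p)$ and $p=u/u'$, and

$$\mathbb E(1+B)^{-2}\le2\,\mathbb E\frac1{(B+1)(B+2)}\le\frac2{k(k+1)p^2}.$$

For the second, $(F(u)-1)/(nu)$ is a martingale as $u$ decreases. It has mean $1$, and its variance at $u_0$ is at most $1/(nu_0)$. Apply Doob's inequality at level $\delta/2$. The bound is trivial unless $1/(nu_0)\le\delta/2$.

We also use the standard inequality $\mathbb E[1/F(u)]\le1/((n+1)u)$.

## Appendix B: Proof of Theorem 1

Realize all the $T_n(x)$ with one cell process and one infinite sample. Note that $0\le T_n(x)\le n$.

**Step 1.** Let $x\in\operatorname{supp}P$, so that $P(C_s)>0$ for all $s$. Treating the cuts up to $s$ and after $s$ separately,

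$$T_n(x)\le\max\Big\{\frac{n+1}{\nu(s)},\ \#\big(Z\cap(C_s\setminus\{x\})\big)\Big\}.$$

Thus $\limsup T_n(x)/n\le P(C_s\setminus\{x\})$ almost surely. Letting $s\to\infty$ gives $T_n(x)/n\to0$.

**Step 2.** Let $x\notin\operatorname{supp}P$. The cell increases to $\mathbb R^d$ as $s\downarrow0$ and shrinks to $x$ as $s\to\infty$. Hence $\tau\in(0,\infty)$ is a cut, and $P(C_{\tau-})>0$.

The cuts before $\tau$ contribute at most $(n+1)/\nu(\tau-)$, which is almost surely bounded in $n$. The cut at $\tau$ contributes $\nu(\tau-)-1$, and later cuts contribute $0$. Hence $T_n(x)/n\to P(C_{\tau-})$ almost surely. Together with Step 1 and bounded convergence, this proves (a).

**Step 3.** By (a), $\mathbb E\widehat\mu/n=\int S_n/n\,dP\to0$. By Markov's inequality, the fraction of held-out scores above $\sqrt{n\widehat\mu}$ is at most $\sqrt{\widehat\mu/n}$. Given the forest, the held-out scores and a fresh score are i.i.d. By the Dvoretzky–Kiefer–Wolfowitz inequality, the false-alarm probability differs from this fraction by $O_p(k^{-1/2})$. It therefore tends to $0$.

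Now let $x\notin\operatorname{supp}P$ and $\eta>0$. By Step 2, there is $\delta>0$ such that, for large $n$, each tree scores below $\delta n$ with probability at most $\eta$. With probability at least $1-2\eta$, at most half of the trees do so, and then $\widehat S(x)\ge\delta n/2$. The threshold is $o_p(n)$, which proves (b). ∎

## Appendix C: Proof of Proposition 1 and the Tail Constants

In Appendices C and D, $x$ is regular for $P$. Define the *reference mass* of a box by

$$U(B):=\min\{1,f(x)|B|\}.$$

For $m\in\{P,U\}$ and a cut $s$, set $q_m(s):=m(C_{s-})/m(C_s)$.

**Lemma 3.** *For every box $B$ whose closure contains $x$,*

$$c\prod_j(w_j\wedge1)\le P(B)\le C\prod_j(w_j\wedge1),\qquad|P(B)-U(B)|\le C|B|\lambda(B)^\alpha.\tag{5}$$

*The lower bound also holds for $U(B)$. There is $C_1\ge1$ such that, at every cut and for $m\in\{P,U\}$,*

$$q_m\le C_1v,\qquad|q_m-v|\le C\lambda(C_{s-})^\alpha v,\qquad q_P\le\frac{C_1}{w\wedge1},\tag{6}$$

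*where $w$ is the new length of the side that is cut. If $B\in\mathcal B(x)$ and $r$ is its side normal to the face containing $x$, then*

$$\rho(B)\le C(r\wedge1),\qquad|\rho(B)-r|\le Cr\lambda(B)^\alpha.\tag{7}$$

*Proof.* Choose $\delta\in(0,1]$ with $f\ge f(x)/2$ on $x+[-\delta,\delta]^d$. The box $B$ meets this cube in a box with sides at least $\delta(w_j\wedge1)$. This gives the lower bound for $P(B)$, and the analogous lower bound for integrals over a face containing $x$. The lower bound for $U$ is immediate. For the upper bound, use the marginal density of the coordinates with $w_j<1$.

The Hölder condition gives $\big|P(B)-f(x)|B|\big|\le C|B|\lambda(B)^\alpha$. Truncating at $1$ does not increase the difference, since $P(B)\le1$.

Suppose that a cut changes a side from $w'$ to $w$. Then (5) gives $q_P\le C_1(w'\wedge1)/(w\wedge1)$, and clearly $q_U\le v$. This proves the first and third bounds in (6). The first bound in (7) follows in the same way.

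When $\lambda$ is below a small constant, every mass and face integral involved equals $f(x)$ times the corresponding volume, up to a factor $1+O(\lambda^\alpha)$. This gives the second bounds in (6) and (7). For larger $\lambda$, they follow from the first bounds. ∎

**Proof of Proposition 1, existence and (1).** In each of the $2d$ families, the Dirichlet integral gives

$$\frac{(2d)!}{2}\int_{\varepsilon<\lambda(B)\le1}\frac{r^2}{\lambda(B)^{2d+1}}\,dB=\log\frac1\varepsilon.$$

By (7), $\rho^2-r^2=O(r^2\lambda^\alpha)$, so this difference contributes a convergent integral near $\lambda=0$. The region $\lambda>1$ contributes at most $C\int_1^\infty\lambda^{-3}d\lambda$, because $\rho$ is bounded. Hence $I_0:=\lim_{\varepsilon\to0}(I(\varepsilon)+2d\log\varepsilon)$ exists. Formula (1) is Definition 6 with $d=1$. Additivity is proved after the next lemma. ∎

**Lemma 4.** *Let $\Lambda_m(A,t)$ be the expected number of cuts $s\le A$ with $q_m(s)>t$. For $m\in\{P,U\}$:*

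*(a) the limit $a_m(A):=\lim_{t\to\infty}t^2\Lambda_m(A,t)$ exists;*

*(b) $\sup_{t>C_1}t^2\Lambda_m(A,t)$ is finite, and tends to $0$ as $A\to0$;*

*(c) $a_P(A)-a_U(A)\to\Psi_P(x)$ as $A\to\infty$.*

*Proof.* **Step 1 (reference mass).** For $t\ge1$, we have $q_U>t$ if and only if $v>t\max\{1,f(x)|C_{s-}|\}$. Put $s_*:=(f(x)|C_1|)^{1/d}$, where $C_1$ here denotes the cell at time $1$. By (3) and scaling,

$$t^2\Lambda_U(A,t)=\mathbb E\Big[\lambda(C_1)\int_0^A\min\{1,(s/s_*)^{2d}\}\,\frac{ds}s\Big].$$

This does not depend on $t$. The inner integral is at most $\frac1{2d}+\log_+(A/s_*)$, with equality when $A\ge s_*$. Dominated convergence proves (a) and (b).

Let $\gamma$ be Euler's constant. For $w\sim\mathrm{Gamma}(2)$, we have $\mathbb Ew=2$, $\mathbb E\log w=1-\gamma$ and $\mathbb E[w\log w]=3-2\gamma$. Hence $\mathbb E\lambda(C_1)=2d$ and

$$\mathbb E[\lambda(C_1)\log s_*]=2\log f(x)+1+2d(1-\gamma).$$

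By dominated convergence, as $A\to\infty$,

$$a_U(A)=2d\log A-2\log f(x)-2d(1-\gamma)+o(1).\tag{8}$$

**Step 2 (true mass).** Consider the cuts in direction $+e_j$. Let $B_s:=C_s\cap\{z_j>x_j\}$, which belongs to $\mathcal B(x)$, and let $r=L_j^+(s)$. The remaining distance $l=L_j^-(s)$ has density $se^{-sl}$ and is independent of $B_s$. A cut at distance $u<r$ arrives at rate $du$. By the compensation formula, this direction contributes

$$\int_0^A\mathbb E\int_0^\infty\!\!\int_0^rse^{-sl}\,\mathbf 1\{q_P>t\}\,du\,dl\,ds$$

to $\Lambda_P(A,t)$.

For $t>C_1$, the last bound in (6) shows that $q_P>t$ forces $l+u<C_1/t$. So the contribution is at most $C_1^2A^2/(4t^2)$, which proves (b).

Substitute $l=l'/t$ and $u=u'/t$, and let $t\to\infty$. The mass before the cut tends to $P(B_s)$. By condition 3 and bounded convergence, $t$ times the mass after the cut tends to $l'+u'$ times the face integral of $B_s$. Thus $q_P/t\to\rho(B_s)/(l'+u')$. Dominated convergence on $\{l'+u'\le C_1\}$ gives

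$$a_P(A)=\sum_{\text{directions}}\int_0^A\frac s2\,\mathbb E\,\rho(B_s)^2\,ds.\tag{9}$$

**Step 3.** The parameters of $B_s$ have density $s^{2d-1}e^{-s\lambda(B)}$. For $\Gamma\sim\mathrm{Gamma}(2d+1)$,

$$\int_0^As^{2d}e^{-s\lambda}ds=\frac{(2d)!}{\lambda^{2d+1}}\,\mathbb P(\Gamma<A\lambda).$$

So (9) says that $a_P(A)=\mathbb E\,I(\Gamma/A)$. We have $|I(\varepsilon)+2d\log\varepsilon|\le C+2d\log_+\varepsilon$ and $\mathbb E\log\Gamma=H_{2d}-\gamma$. Therefore

$$a_P(A)=2d\log A+I_0-2d(H_{2d}-\gamma)+o(1).$$

Subtracting (8) proves (c). ∎

**Proof of Proposition 1, additivity.** For a product distribution, $\rho(B_s)$ in direction $\pm e_j$ equals the corresponding one-dimensional quantity for $P_j$. Thus (9) is a sum of one-dimensional terms. So is (8), up to $o(1)$. Apply Lemma 4(c). ∎

## Appendix D: Proof of Theorem 2

Let $v_1,v_2,\dots$ be i.i.d. copies of $V$, independent of $F$. For $u\in(0,1]$, set $u_k:=u/(v_1\cdots v_k)$ and

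$$Y_n(u):=\sup_{k\ge1}\frac{F(u_{k-1})}{F(u_k)}.$$

**Lemma 5.** *We have $\mathbb EY_n(1)=1+b_n$, and $\mathbb EY_n(u)^{3/2}\le C\ell$ for all $u$. Uniformly over $u\in[e^{-\sqrt\ell},1]$, for $t\ge1$ and each fixed $y>0$,*

$$\mathbb P(Y_n(u)\le t)\le\frac{Ct^2}\ell,\qquad\mathbb P\big(Y_n(u)\le y\sqrt\ell\big)\to e^{-2/y^2},\qquad\mathbb EY_n(u)\sim\sqrt{2\pi\ell}.$$

*Proof.* **Step 1.** Given the past and $F(u_{k-1})=j$, the variable $F(u_k)-1$ is $\mathrm{Bin}(j-1,z)$, where $z$ has density $2z$. By the beta integral, $F(u_k)=i$ with probability $2i/(j(j+1))$ for $1\le i\le j$. Deleting the steps with $i=j$ gives the chain of Definition 5. This proves the first claim.

**Step 2.** By (4) and Jensen's inequality, each ratio $F(u_{k-1})/F(u_k)$ has $3/2$-moment at most $2\,\mathbb EV^{3/2}=8$. All ratios after $k=\lceil3\ell\rceil$ are at most $F(u_k)$. This has bounded second moment, because $\mathbb E(nu_k)^2\le n^22^{-k}\le1$. This proves the moment bound.

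**Step 3.** Let $k_\pm:=\lfloor2\ell\pm\ell^{2/3}\rfloor$. The $\log v_k$ are exponential with mean $1/2$. By Bernstein's inequality, outside probability $Ce^{-c\ell^{1/3}}$,

$$nu_{k_-}\ge e^{\ell^{2/3}/4}\qquad\text{and}\qquad nu_{k_+}\le e^{-\ell^{2/3}/4}.$$

Using (4), we obtain an event of probability $1-O(\ell^{-4})$ on which the first $k_-$ ratios are $v_k(1+O(\ell^{-2}))$ and all ratios after $k_+$ equal $1$. The maximum of the ratios in between has $3/2$-moment $O(\ell^{2/3})$, so its mean is $O(\ell^{4/9})$.

Let $V^*:=\max_{k\le k_-}v_k$. Using Hölder's inequality off the good event, we get $\mathbb E|Y_n(u)-V^*|=o(\sqrt\ell)$. On the good event, $Y_n(u)\ge V^*/2$. The three remaining claims follow from $\mathbb P(V^*\le t)=(1-t^{-2})^{k_-}$ and $\mathbb EV^*\sim\sqrt{\pi k_-}$. ∎

**Proof of Theorem 2.** Lemma 5 gives $b_n\sim\sqrt{2\pi\ell}$. For $m\in\{P,U\}$, define, with the same cell process and the same $F$,

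$$R_m:=\sup_{\text{cuts }s}\frac{F(m(C_{s-}))}{F(m(C_s))}.$$

We call the terms of this supremum *sample ratios*. By Lemma 1, $\mathbb ER_P=1+S_n(x)$.

By Lemma 2(c) with $a\downarrow0$ and the lack of memory of the exponential law, the positive values of $-\log(f(x)|C_s|)$ form a Poisson process of rate $2$. So $R_U$ has the law of $Y_n(1)$, and

$$S_n(x)-b_n=\mathbb ER_P-\mathbb ER_U.\tag{10}$$

Write $q_m^*(a,b]$ and $v^*(a,b]$ for the largest value of $q_m$ and of $v$ over the cuts in $(a,b]$, with value $1$ if there is no such cut. Set

$$s_0:=\ell^{5/\alpha},\qquad s_1:=s_0^2,\qquad s_2:=n^{1/(d+\alpha/2)},\qquad s_3:=n^{1/d}.$$

For large $n$, these are increasing.

For $s>s_0$, let $C'_s$ be the cell built only from the Poisson pairs with times in $(s_0,s]$. Let $Y$ be the largest sample ratio of the masses $U(C'_s)$ after time $s_1$. Then $Y$ is independent of the cell process up to time $s_0$.

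Given the side lengths of $C'_{s_1}$, the variable $Y$ has the law of $Y_n(U(C'_{s_1}))$. With probability $1-O(\ell^{-4})$, all these sides exceed $\ell^{-2}/s_1$, and then $U(C'_{s_1})\ge e^{-\sqrt\ell}$. So Lemma 5 gives

$$\mathbb EY^{3/2}\le C\ell,\qquad\mathbb P(Y\le t)\le\frac{Ct^2}\ell\ \ (t\ge1),\qquad\mathbb P(Y\le y\sqrt\ell)\to e^{-2/y^2}.\tag{11}$$

In particular, $\mathbb E[1/Y]=\int_1^\infty\mathbb P(Y\le t)\,t^{-2}dt\le C\ell^{-1/2}$.

**Step 1.** Let $\widetilde R_m:=\max\{q_m^*(0,s_0],\ v^*(s_0,s_1],\ Y\}$. We claim that

$$\mathbb E|R_m-\widetilde R_m|=O(\ell^{-2/3}).\tag{12}$$

Each of the following events fails with probability $O(\ell^{-4})$.

(i) *$C_s=C'_s$ for all $s\ge s_1$.* In each direction, the nearest pair up to time $s_1$ has a uniformly distributed time. So the failure probability is at most $2ds_0/s_1$.

(ii) *$\lambda(C_{s_0})\le\ell/s_0$.* This is a Gamma tail bound.

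(iii) *Every side of $C_{s_2}$ is at least $\ell^{-2}/s_2$.* A $\mathrm{Gamma}(2)$ variable is below $\ell^{-2}$ with probability at most $\ell^{-4}$. On this event, (5) gives $m(C_{s_2})\ge\underline u:=c(\ell^2s_2)^{-d}$.

(iv) *$|F(u)/(nu)-1|\le\ell^{-2}$ for all $u\ge\underline u$.* This follows from (4), since $n\underline u=c\,\ell^{-2d}s_2^{\alpha/2}$.

(v) *$F(P(C_s))=F(U(C_s))$ for all $s\ge s_2$.* For a given cell $B$, equality fails with probability at most $n|P(B)-U(B)|$. Sum over $C_{s_2}$ and the cells created later. By (5) and (3), the total is at most

$$Cn\Big(\mathbb E\big[|C_{s_2}|\lambda(C_{s_2})^\alpha\big]+\int_{s_2}^\infty\mathbb E\big[|C_s|\lambda(C_s)^{1+\alpha}\big]ds\Big)\le Cn\,s_2^{-d-\alpha}=Cs_2^{-\alpha/2}.$$

Suppose that all five events hold. Up to time $s_2$, the sample ratio for $m$ is $q_m(1+O(\ell^{-2}))$. After time $s_0$, (6) and (ii) give $q_m=v(1+O(\ell^{-4}))$. After time $s_2$, the sample ratios for $P$ and $U$ coincide. Together with (i), this gives $R_m=\widetilde R_m(1+O(\ell^{-2}))$.

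Next, we bound moments by splitting the cuts into three groups.

- The cuts up to time $1$ have sample ratio at most $F(1)/F(m(C_s))$ with $s=1$. By (4) and (5), this has bounded $3/2$-moment, because $\mathbb Ew^{-3/2}<\infty$ for $w\sim\mathrm{Gamma}(2)$.
- Over the cuts in $(1,s_3]$, the expected sum of the $3/2$-th powers of the sample ratios is at most $C\ell$, by (4), (6) and (3).
- Later sample ratios are at most $F(m(C_{s_3}))$. This has bounded second moment, because the law of $n|C_{s_3}|$ does not depend on $n$.

Hence $\mathbb ER_m^{3/2}\le C\ell$. The first two estimates also apply to $q_m$ and, on $(1,s_3]$, to $v$. With (11), they give $\mathbb E\widetilde R_m^{3/2}\le C\ell$. By Hölder's inequality,

$$\mathbb E|R_m-\widetilde R_m|\le C\ell^{2/3}\big(\ell^{-2}+\ell^{-4/3}\big),$$

which proves (12).

**Step 2.** Fix $A\ge1$, take $n$ large enough that $s_0>A$, and put $W:=\max\{v^*(A,s_1],Y\}$. This variable does not depend on $m$. We claim that

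$$\mathbb E\big|\widetilde R_m-\max\{q_m^*(0,A],W\}\big|\le CA^{-\alpha}\ell^{-1/2}.\tag{13}$$

The two maxima differ only in using $q_m$ or $v$ on $(A,s_0]$. A cut with $C_1v\le Y$ affects neither of them. So, by (6), their difference is at most

$$C\sum_{A<s\le s_0}\lambda(C_{s-})^\alpha\,v(s)\,\mathbf 1\{v(s)>Y/C_1\}.$$

Condition on $Y$, which is independent of these cuts. We have $\mathbb E[V\mathbf 1\{V>z\}]\le2/z$ for all $z>0$. By (3), the expectation is at most

$$C\,\mathbb E[1/Y]\int_A^\infty\mathbb E\lambda(C_s)^{1+\alpha}\,ds\le C\ell^{-1/2}A^{-\alpha}.$$

**Step 3.** We claim that, for fixed $A$,

$$\sqrt\ell\,\Big(\mathbb E\max\{q_m^*(0,A],W\}-\mathbb EW\Big)\to a_m(A)\sqrt{\pi/8}.\tag{14}$$

The difference of expectations equals $\int_1^\infty\mathbb P(W\le t<q_m^*(0,A])\,dt$. Fix $y>0$ and put $t=y\sqrt\ell$. We use three counts:

- $J$ is the number of cuts $s\le A$ with $q_m(s)>t$;
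- $J_0$ is the number of these with $s\le1/\ell$;
- $J'$ is the number of cuts in $(1/\ell,s_1]$ with $v(s)>t/C_1$.

By (6), $J-J_0\le J'$. By Lemma 4(b), $\mathbb EJ_0=o(1/\ell)$.

The total number of cuts in $(1/\ell,s_1]$ is Poisson with mean $O(\log\ell)$. Its expectation on the event that it exceeds $k:=\lfloor\ell^{1/4}\rfloor$ is therefore $o(1/\ell)$. Off that event, $J'$ is at most the number of ratios above $t/C_1$ among the first $k$ cuts after time $1/\ell$. By Lemma 2(c), that number is $\mathrm{Bin}(k,C_1^2/t^2)$. Its second factorial moment gives

$$\mathbb E\big[J'\mathbf 1\{J'\ge2\}\big]\le k^2C_1^4t^{-4}+o(1/\ell)=o(1/\ell).$$

Suppose that $J_0=0$, $J'\le1$ and $J\ge1$. Then $J=1$, and the only cut counted by $J'$ occurs by time $A$. Hence $v^*(A,s_1]\le t$, so $W\le t$ if and only if $Y\le t$. It follows that, in all cases,

$$\big|\mathbf 1\{W\le t,\ J\ge1\}-J\,\mathbf 1\{Y\le t\}\big|\le2J_0+J'\mathbf 1\{J'\ge2\}.$$

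Since $J$ and $Y$ are independent, Lemma 4(a) and (11) give

$$\ell\,\mathbb P\big(W\le t<q_m^*(0,A]\big)=\ell\,\Lambda_m(A,t)\,\mathbb P(Y\le t)+o(1)\to a_m(A)\,y^{-2}e^{-2/y^2}.$$

For all $t\ge1$, Lemma 4(b) and (11) bound the left side by

$$\ell\,\mathbb P\big(q_m^*(0,A]>t\big)\,\mathbb P(Y\le t)\le C_A\min\{1,y^{-2}\}.$$

Dominated convergence and $\int_0^\infty y^{-2}e^{-2/y^2}dy=\sqrt{\pi/8}$ prove (14).

**Step 4.** Insert (12), (13) and (14) into (10). The term $\mathbb EW$ cancels, so

$$\limsup_{n\to\infty}\Big|\sqrt\ell\,\big(S_n(x)-b_n\big)-\sqrt{\pi/8}\,\big(a_P(A)-a_U(A)\big)\Big|\le CA^{-\alpha}.$$

Let $A\to\infty$ and apply Lemma 4(c). ∎

## Appendix E: Proofs of Theorems 3, 4 and 5

**Proof of Theorem 3.** We use the inequality of von Bahr and Esseen (1965): for independent centered variables $\zeta_i$ and $1\le p\le2$,

$$\mathbb E\Big|\sum_i\zeta_i\Big|^p\le2\sum_i\mathbb E|\zeta_i|^p.$$

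By Step 1 in the proof of Theorem 2, $\mathbb ET_n(x)^{3/2}\le C\ell$.

Let $\bar S$ be the conditional mean of $\widehat S(x)$ given the training samples. The trees are conditionally i.i.d., so $\mathbb E|\widehat S(x)-\bar S|^{3/2}\le C\ell M^{-1/2}$.

The variable $\bar S$ is a U-statistic of order $n$. It is therefore an average, over permutations of the data, of means of $\lfloor N/n\rfloor$ i.i.d. terms (Hoeffding, 1963). By Jensen's inequality, $\mathbb E|\bar S-S_n(x)|^{3/2}\le C\ell\lfloor N/n\rfloor^{-1/2}$.

Hence $\widehat S(x)-S_n(x)=O_p(\ell^{-2/3})$, and Theorem 2 completes the proof. ∎

**Proof of Theorem 4.** In all three cases, $P$-almost every point is regular. By Theorem 3 and Fatou's lemma,

$$\liminf\mathcal R(\widehat S)\ge\mathbb P\big(\Psi_P(X)<\Psi_P(X')\ \big|\ f(X)<f(X')\big).\tag{15}$$

**Part (a).** Let $\varphi$ be the standard normal density, and let $\psi$ be its functional (1). Take $u\ge1$. On $|z-u|\le1/u$, we have $\varphi(z)/\varphi(u)=1+O(u|z-u|)$. Hence

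$$\psi(u)=2\log\varphi(u)-2\log u+O(1)+\frac1{\varphi(u)^2}\int_{|z-u|>1/u}\frac{\big(\int_u^z\varphi\big)^2}{|z-u|^3}\,dz.$$

The last integral is at most $u^2$. The range $z\in[-1,0]$ shows that it is at least $cu^{-3}$. Thus $\log\psi(u)\sim u^2$. The function $\psi$ is even, and splitting the integral at distance $1$ shows that it is locally bounded.

Consider the unit cubes centered at $(r,0,0,\dots)$ and $(0.8r,0.8r,0,\dots)$. By additivity, $\log\Psi_P\sim r^2$ on the first and $\log\Psi_P\sim0.64r^2$ on the second. The squared norms are asymptotic to $r^2$ and $1.28r^2$. For large $r$, every point of the second cube has both lower density and lower $\Psi_P$ than every point of the first. So the right side of (15) is positive.

**Part (b).** For a density on $[-1,1]$, put $\kappa(x,z):=P([x,z])/(f(x)|z-x|)$. Integrating (1) explicitly outside $[-1,1]$ gives

$$\Psi_P(x)=\log(1-x^2)+2\log f(x)+\int_{-1}^1\frac{\kappa(x,z)^2-1}{|z-x|}\,dz+\frac{\kappa(x,-1)^2+\kappa(x,1)^2}2-1.\tag{16}$$

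Take $f_\eta(x)\propto(1+\eta-x^2)^{\eta^2}$. Its logarithmic derivative is at most $2\eta$ in absolute value. So $f_\eta=1/2+O(\eta)$ and $\kappa=1+O(\eta|z-x|)$. For the $d$-fold product, uniformly in $x$,

$$\Psi_P(x)=\sum_j\log\frac{1-x_j^2}4+O(\eta).$$

The density orders points by $\sum_j\log(1+\eta-x_j^2)$. As $\eta\to0$, both orders converge, on almost every pair, to the order given by $\sum_j\log(1-x_j^2)$. Also, $P$ converges to the uniform distribution in total variation. So the right side of (15) tends to $1$.

**Part (c).** For $f\propto1-\theta x^2$,

$$\kappa(x,z)=1-\frac{\theta(z-x)(z+2x)}{3(1-\theta x^2)}.$$

The integral in (16) is a polynomial in $(x,\theta)$ divided by $(1-\theta x^2)^2$. Thus $\Psi_P(x)-\log(1-x^2)$ is smooth on $[-1,1]\times[0,1/2]$, and is constant in $x$ at $\theta=0$. Hence $\Psi_P''\le-2+O(\theta)<0$ for small $\theta$.

Since $\Psi_P$ is even, it is strictly decreasing in $|x|$. So is $f$, and the right side of (15) equals $1$. ∎

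**Proof of Theorem 5.** **Step 1.** Let $\tau$ be defined by $P$. Under the mixture, $C_\tau$ has mass $p_1\le\varepsilon_n$, and $C_{\tau-}\setminus C_\tau$ has mass $p_2\ge(1-\varepsilon_n)P(C_{\tau-})$. Given the cell process, the cut at $\tau$ contributes, in mean,

$$np_2\,\mathbb E\frac1{1+\mathrm{Bin}(n-1,p_1)}\ge\frac{np_2}{1+n\varepsilon_n},$$

by Jensen's inequality. This proves (2).

**Step 2.** Consider a mixture $(1-\beta)\mu'+\beta\mu$, and a query that is regular for $\mu$ and lies outside $\operatorname{supp}\mu'$. We claim that, for $\beta\ge1/\ell$, its mean score is

$$(1+o(1))\sqrt{2\pi\ell}+O(1/\beta).\tag{17}$$

Let $\tau$ now be defined by $\mu'$. Using one cell process, compare the score with the score obtained after deleting the samples drawn from $\mu'$. The ratios after $\tau$ agree. In both samples, the ratios up to $\tau$ are at most $(n+1)/\nu(\tau)$. So the two mean scores differ by at most $\beta^{-1}\mathbb E[1/\mu(C_\tau)]$.

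Let $\Delta>0$ be the sup-norm distance from the query to $\operatorname{supp}\mu'$. Then $\mathbb P(\tau>s)\le2de^{-\Delta s}$. By (5) and scaling, $\|1/\mu(C_k)\|_{3/2}\le Ck^d$ for integers $k\ge1$. By Hölder's inequality,

$$\mathbb E\frac1{\mu(C_\tau)}\le\sum_{k\ge1}Ck^d\,\mathbb P(\tau>k-1)^{1/3}<\infty.$$

The number of remaining samples is $\mathrm{Bin}(n,\beta)$. It lies in $[n/(2\ell),n]$ with probability tending to $1$. By Theorem 2, the mean score is $(1+o(1))\sqrt{2\pi\ell}$ for such sample sizes, and $O(\sqrt\ell)$ for all smaller ones. This proves (17).

**Step 3.** Applying (17) to $y$ with $\beta=1-\varepsilon_n$ gives $S_n(y)\sim\sqrt{2\pi\ell}$.

If $\varepsilon_n\sqrt\ell\to\infty$, applying (17) to $x$ with $\beta=\varepsilon_n$ gives $S_n(x)\sim\sqrt{2\pi\ell}$. If $\varepsilon_n\sqrt\ell\to0$, then (2) gives $S_n(x)/\sqrt\ell\to\infty$. ∎

## Appendix F: Proof of Theorem 6

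By the triangle inequality, it suffices to treat one tree. Let $G$ be the standard Gaussian law, for which every point is regular.

**Step 1.** Apply Lemma 1 to the lifted points. Let $C_s$ be the cell in the first $d$ coordinates. Let $\sigma$ be the first arrival time of a hyperplane at a height in $(0,h)$ in the last coordinate. It is exponential with rate $h$ and independent of $(C_s)$. Let $\nu'(s)$ count the auxiliary samples in $C_s$.

The node containing the query has size $\nu(s)+\nu'(s)$ before $\sigma$, and size $\nu(s)$ from $\sigma$ on. The cut at $\sigma$ therefore contributes $\nu'(\sigma)/\nu(\sigma)$.

Let $R$ and $R'$ be the largest ratios of consecutive values of $\nu$ and of $1+\nu'$. Since $\nu+\nu'\ge(\nu+1+\nu')/2$, every other cut contributes at most $2\max\{R,R'\}$. Theorem 2, applied to $P$ and to $G$, gives

$$\mathbb E\Big|\frac n{n'}\widehat S^{\uparrow}(x)-\frac{n\,\nu'(\sigma)}{n'\,\nu(\sigma)}\Big|\le C\sqrt{\frac\ell n}.\tag{18}$$

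**Step 2.** Condition on $C_\sigma$, and put $p:=P(C_\sigma)$ and $p':=G(C_\sigma)$. Then

$$\frac{n\,\nu'(\sigma)}{n'\,\nu(\sigma)}=\frac{p'}p\cdot\frac{\nu'(\sigma)}{n'p'}\cdot\frac{np}{\nu(\sigma)}.$$

By (5) and the Hölder condition, $c\le p'/p\le C$ and $|p'/p-g(x)/f(x)|\le C\lambda(C_\sigma)^\alpha$.

The last two factors are conditionally independent and have means at most $1$. The second factor deviates from $1$ by at most $(n'p')^{-1/2}$ in mean. For the third, the Cauchy–Schwarz inequality and (4) give

$$\mathbb E\Big|\frac{np}{\nu(\sigma)}-1\Big|\le\min\Big\{2,\ \frac{\sqrt{2(np+1)}}{np}\Big\}\le\frac2{\sqrt{np}}.$$

So the conditional mean error is at most $C\lambda(C_\sigma)^\alpha+C(np)^{-1/2}$.

**Step 3.** By scaling, and because $\alpha<1$,

$$\mathbb E\lambda(C_\sigma)^\alpha\le C\,\mathbb E\sigma^{-\alpha}\le Ch^\alpha.$$

By (5) and scaling,

$$\mathbb E\,p^{-1/2}\le C\,\mathbb E(1\vee\sigma)^{d/2}\le Ch^{-d/2}.$$

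Together with (18), the total error is at most

$$C\big(h^\alpha+(nh^d)^{-1/2}+\sqrt{\ell/n}\big)=O\big(n^{-\alpha/(2\alpha+d)}\big).$$

Dividing by $g(x)$ proves the first claim. The second follows by dominated convergence over pairs $(X,X')$. ∎
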